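# Tight Bounds on the Power of Alternating Query Types within the Exact Learning Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider exact learning with equivalence queries and arbitrary queries with at most $k$ answers ($k$-ary queries). If a class requires $d$ equivalence queries, the addition of $k$-ary queries can lower its query complexity to about $\gamma d$, where $\gamma=\log_k\frac{2k}{k+1}$, and no further. The known learners that achieve this saving ask all their $k$-ary queries in one initial phase. We ask whether one such phase, or at least a bounded number of them, is always nearly optimal. It is not: for every $r$, there are classes on which $r$ phases of $k$-ary queries save almost nothing, while $r+1$ phases achieve the largest possible saving. More precisely, let $0\le r<j$ be fixed. Among all classes that require at least $d$ queries when $r$ phases of $k$-ary queries are allowed, the smallest query complexity with $j$ such phases is
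$$\gamma d+\left(r+2^{r-j}\right)\log_k d+O(1).$$
For $k=2$, the upper bound is achieved with equivalence and membership queries. We also show that the full separation between $r$ and $r+1$ phases persists for growing $r$ if and only if $r=o(d)$.

**Key words:** Lower bounds; Query learning; Equivalence queries; Membership queries; Alternation.

# 1 Introduction

## 1.1 Exact Learning and Query Complexity

We work in Angluin's model [1], with the conventions of Klasner and Simon [9]. A *concept class* is a collection $\mathcal C\subseteq 2^X$ over a finite domain $X$ of *instances*. Its *size* is $|\mathcal C|+|X|$. A learner with unlimited computational power asks queries about an unknown target $C\in\mathcal C$, and an adversary chooses among the correct answers. The concepts compatible with the answers given so far form the *version space*. Learning ends when only one concept is left. We use three types of queries.

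**Equivalence query (EQ)** The learner names an arbitrary hypothesis $H\subseteq X$. It is either told that $H=C$ or given a counterexample from $H\Delta C$.

**$k$-ary query** The learner names $k$ subclasses whose union is $\mathcal C$. It is given the index of one that contains $C$.

**$k$-ary membership query** The learner names instances $x_1,\dots,x_{k-1}$. It is given the smallest $a$ with $x_a\in C$, or $0$ if there is none.

The third type is a special case of the second. For $k=2$, it is the ordinary membership query. We write $R_{EQ}(\mathcal C)$ for the optimal worst-case number of queries when only EQs are allowed, and $R_k(\mathcal C)$ for the optimal total number when EQs and $k$-ary queries are allowed. The integer $k\ge 2$ is fixed throughout.

The *trace* of a class $\mathcal V$ on $Y\subseteq X$ is $\mathcal V\sqcap Y=\{C\cap Y\mid C\in\mathcal V\}$. The VC-dimension $d(\mathcal C)$ is the largest cardinality of a set $Y$ with $\mathcal C\sqcap Y=2^Y$. It satisfies $d(\mathcal C)\le R_{EQ}(\mathcal C)$.

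## 1.2 Phases

A *$k$-ary phase* is a maximal run of consecutive $k$-ary queries. Queries within a phase may depend on earlier answers. A learner is *$j$-bounded* if it goes through at most $j$ such phases, whatever the answers are. It may ask EQs before, between and after them, and it may decide adaptively when a phase begins.

Let $R^{(j)}(\mathcal C)$ be the optimal worst-case total number of queries of a $j$-bounded learner. Then
$$R_{EQ}=R^{(0)}\ge R^{(1)}\ge R^{(2)}\ge\cdots,\qquad R_k=\min_j R^{(j)} .$$
We write $\hat R^{(j)}$ for the corresponding quantity when all $k$-ary queries must be $k$-ary membership queries. Our lower bounds hold for $R^{(j)}$, and our upper bounds hold for $\hat R^{(j)}\ge R^{(j)}$. The empty class has complexity $-\infty$.

Three constants occur frequently:
$$\beta=\frac{k+1}{2k},\qquad \gamma=\log_k\frac1\beta,\qquad p=\frac1{k+1}.$$
They satisfy $p<\gamma<1/2$, because $k^{\gamma-p}=2p^p(1-p)^{1-p}>1$ and $\beta>k^{-1/2}$. For $k=2$, we have $\gamma=\log_2(4/3)\approx0.415$.

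## 1.3 New Results and Related Work

Maass and Turán [11] found classes of VC-dimension at least $d$ that can be learned with $\log_2(4/3)d+o(d)$ equivalence and membership queries. Auer and Long [2] proved the matching inequality $R_2\ge\log_2(4/3)R_{EQ}$. Klasner and Simon [9] treated arbitrary $k$. They obtained lower bounds of the form $\gamma\, d(\mathcal C)$ and showed that these are tight up to a logarithmic term.

The analysis in [9] has two phases. In the lower bound, estimates of the shrink factors are rearranged so that those of the $k$-ary queries come first. In the upper bound, the learner locates the target in a Hamming ball by $k$-ary queries and finishes with EQs. The breakpoint between the two phases is studied in detail. Rearranging numerical estimates does not rearrange a learner, however. This leads to our question:

*Can the $k$-ary queries of a learner always be collected into one phase, or into a few phases, at small cost?*

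The following theorem determines the worst-case cost up to an additive constant.

**Theorem 1.1** *Let $k\ge2$ and $0\le r<j$ be fixed. Then*
$$\min\left\{R^{(j)}(\mathcal C)\;\middle|\;R^{(r)}(\mathcal C)\ge d\right\}=\gamma d+\left(r+2^{r-j}\right)\log_k d+O(1). \tag{1}$$
*The upper bound holds for $\hat R^{(j)}$ and is achieved by classes of size $2^{O(d)}$.*

The lower bound is proved in Section 2 and the upper bound in Section 3. For $r=0$, the results of [2, 9] give the leading term of (1). For $r\ge1$, we know of no earlier upper bound on the minimum below the trivial value $d$. Section 4 draws two further conclusions.

1. For each fixed $r$, there are classes whose query complexity asymptotically matches the lower bound $\gamma\,d(\mathcal C)$, but on which every $r$-bounded learner needs $R_{EQ}(\mathcal C)-O(\log d(\mathcal C))$ queries. Matching the lower bound therefore does not imply that a good two-phase learner exists. The theorems of [9] are not affected by this.

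2. If $r$ grows with $d$, the ratio $R^{(r)}/R^{(r+1)}$ can still approach its largest possible value $1/\gamma$ exactly when $r=o(d)$.

Other restrictions on the use of queries have been studied. Bshouty, Goldman, Hancock and Matar [3] minimize the number of EQs for specific classes when polynomially many membership queries are available. Fischlin [8] obtains a hierarchy for rounds of parallel queries, for efficient learners and assuming one-way functions. Chase and Freitag [5] give general bounds for restricted hypothesis classes. Our separation is unconditional, and the weaker learner remains fully adaptive.

Several ingredients are adapted from earlier work. The trees in Section 2.1 go back to Littlestone [10]. The weighting in Section 2.2 is a form of the weighted majority argument of [2]. Storing an address in additional instances is the device of [11]. Splitting experts evenly according to their numbers of errors is standard in liar games and in prediction with expert advice; see [4] and, closest to our use, Cooper and Ellis [6]. Lemma 3.3 is modelled on the set systems of large chromatic number with small intersections of Erdős and Hajnal [7]. Exponents that involve $2^{-j}$ for $j$ rounds are also familiar from batched bandit problems [12].

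# 2 The General Lower Bound

In Subsection 2.1, we characterize $R^{(j)}$ recursively and associate a tree with every class that is hard for $r$-bounded learners. In Subsection 2.2, we bound the number of leaves that an easily learnable class can reach. This accounts for the term $2^{r-j}\log_k d$. In Subsection 2.3, we use the fact that a learner with a phase to spare may spend it at any level of the tree. A hard class must resist this at linearly many levels, and that contributes $\log_k d$ for each of the $r$ phases.

In this section, constants may depend on $k$, $r$ and $j$.

## 2.1 Notational Conventions and the Basic Recursion

Let $\mathcal V_{x=1}$ consist of the concepts of $\mathcal V$ that contain $x$, and let $\mathcal V_{x=0}$ consist of the others.

The measure $R^{(j)}$ does not increase when we pass to a subclass. Nor does it increase when we pass to a trace $\mathcal V\sqcap Y$. To see this, fix an extension in $\mathcal V$ of each set in the trace. Run the learner for $\mathcal V$ on the extension of the target, and replace each hypothesis $H$ by $H\cap Y$. We use both facts without further mention.

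**Lemma 2.1** *Let $q\ge0$ be an integer. Then $R^{(j)}(\mathcal V)\le q$ if and only if at least one of the following conditions holds.*

**(E)** *For every $x\in X$, there is $b\in\{0,1\}$ with $R^{(j)}(\mathcal V_{x=b})\le q-1$.*

**(K)** *We have $j\ge1$, and $\mathcal V$ is a union of nonempty subclasses $\mathcal V_l$ with $\sum_l k^{R^{(j-1)}(\mathcal V_l)}\le k^q$.*

**Proof** If $|\mathcal V|\le1$, then both the inequality and (E) hold. Let $|\mathcal V|\ge2$.

Consider a $j$-bounded learner with at most $q$ queries. If it starts with an EQ, then (E) holds, with $b$ opposite to the value of the hypothesis on $x$. Otherwise, its first phase is a tree with branching at most $k$. The depths $s_l$ of its leaves satisfy $\sum_l k^{-s_l}\le1$. The version spaces $\mathcal V_l$ at the leaves cover $\mathcal V$ and satisfy $R^{(j-1)}(\mathcal V_l)\le q-s_l$. This gives (K).

Conversely, (E) forces $q\ge1$, and the learner can start with the hypothesis that disagrees on each $x$ with the corresponding $b$. Under (K), Kraft's inequality provides a $k$-ary prefix code with word lengths $q-R^{(j-1)}(\mathcal V_l)$. In one phase, the learner asks for the digits of the codeword of the first $\mathcal V_l$ that contains the target. It then learns $\mathcal V_l$. •

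An *instance tree* is a complete binary tree whose inner nodes are labelled by instances. A concept determines a path from the root to a leaf. At a node $v$ labelled $x$, the path continues to the child $v1$ if the concept contains $x$, and to $v0$ otherwise. Let $\mathcal C_v$ consist of the concepts of $\mathcal C$ whose paths reach $v$. The *height* of a node is its distance from the leaves.

**Corollary 2.2** *If $R^{(r)}(\mathcal C)\ge d$, then there is an instance tree of height $d$ such that $R^{(r)}(\mathcal C_v)\ge m$ for every node $v$ of height $m$.*

**Proof** If $R^{(r)}(\mathcal C_v)\ge m\ge1$, then (E) fails for $q=m-1$. Hence some $x$ splits $\mathcal C_v$ into two classes of complexity at least $m-1$. Label $v$ by $x$ and continue. •

## 2.2 The Fraction of Reachable Leaves

For an integer $q$, let $S_j(q,m)$ be the largest fraction of the leaves of an instance tree of height $m$ that are reached by a class $\mathcal V$ with $R^{(j)}(\mathcal V)\le q$. The maximum ranges over all domains, trees and classes. It is $0$ for $q<0$. Put
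$$\sigma_j(q,m)=\frac{S_j(q,m)}{k^q\beta^m},\qquad \psi_j(m)=\sup_q\sigma_j(q,m),\qquad \psi_{-1}(m)=0 .$$

Let $m\ge1$ and apply Lemma 2.1. Under (E), applied to the label of the root, the fraction of leaves reached is at most $\frac12S_j(q,m-1)+\frac12S_j(q-1,m-1)$. Under (K), it is at most $\psi_{j-1}(m)k^q\beta^m$. Since $1/(2\beta)=1-p$ and $1/(2k\beta)=p$, we obtain
$$\sigma_j(q,m)\le\max\bigl\{\psi_{j-1}(m),\;(1-p)\sigma_j(q,m-1)+p\,\sigma_j(q-1,m-1)\bigr\}. \tag{2}$$

As $\sigma_j(q,0)\le1$, induction gives $\sigma_j(q,m)\le1$. In the tree of Corollary 2.2, all leaves are reached. We thus recover the inequality of Auer and Long, for arbitrary $k$:
$$R_k(\mathcal C)\ge\gamma\, R_{EQ}(\mathcal C). \tag{3}$$
For fixed $j$, the estimate $\sigma_j\le 1$ can be improved by a power of $m$.

**Lemma 2.3** *For each $j\ge0$, we have $\psi_j(m)=O\bigl((m+1)^{-2^{-j-1}}\bigr)$.*

**Proof** We use induction on $j$. Let
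$$\theta(a)=\sup_{i\ge a}\psi_{j-1}(i),\qquad \Sigma(a)=\sum_q\sigma_j(q,a).$$
Since $S_j\le1$ and $k\beta\ge1$,
$$\sum_{q>m}\sigma_j(q,m)\le\beta^{-m}\sum_{q>m}k^{-q}\le1. \tag{4}$$
In particular, $\Sigma$ is finite and $\Sigma(0)\le2$.

Let $0\le a\le m$, and let $B$ be binomially distributed with parameters $m-a$ and $p$. Induction on $m-a$, using (2), shows that
$$\sigma_j(q,m)\le\theta(a)+\mathbb E\,\sigma_j(q-B,a). \tag{5}$$
Each value of $B$ has probability $O((m-a+1)^{-1/2})$. Therefore
$$\psi_j(m)\le\theta(a)+O\!\left(\frac{\Sigma(a)}{\sqrt{m-a+1}}\right). \tag{6}$$
For $j=0$, we have $\theta=0$, and the choice $a=0$ proves the lemma.

For $j\ge1$, the induction hypothesis gives $\theta(a)=O((a+1)^{-2^{-j}})$. Sum (5) over $0\le q\le m$ with $a=\lfloor m/2\rfloor$, and add (4). For $m\ge1$, this yields
$$\Sigma(m)\le\Sigma(\lfloor m/2\rfloor)+O\bigl(m^{1-2^{-j}}\bigr).$$
The exponent is positive, so $\Sigma(m)=O((m+1)^{1-2^{-j}})$. With $a=\lfloor\sqrt m\rfloor$, both terms in (6) are now $O((m+1)^{-2^{-j-1}})$. •

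## 2.3 Derivation of the General Lower Bound

**Theorem 2.4** *Let $0\le r<j$ and $\alpha=r+2^{r-j}$. There is $c>0$ such that, for every class $\mathcal C$ and every integer $d$ with $R^{(r)}(\mathcal C)\ge d\ge0$,*
$$k^{R^{(j)}(\mathcal C)}\ge c\,(d+1)^\alpha\beta^{-d}. \tag{7}$$

**Proof** We use induction on $r$. Let $q=R^{(j)}(\mathcal C)$, and fix the tree of Corollary 2.2.

It suffices to prove (7), with some constant $c_0$, in the case that $d\ge1$ and $\mathcal C$ satisfies (K) for $j$ and $q$. To see this, choose $d_0\ge 1$ such that $(1+1/d)^\alpha\le k\beta$ for $d>d_0$. Choose $c\le c_0$ so small that the right-hand side of (7) is at most $1$ for $d\le d_0$. Now argue by induction on $d$. If $d>d_0$ and (E) holds, then some child $v$ of the root satisfies $R^{(j)}(\mathcal C_v)\le q-1$ and $R^{(r)}(\mathcal C_v)\ge d-1$. Hence
$$k^q\ge k\,c\,d^\alpha\beta^{-(d-1)}\ge c\,(d+1)^\alpha\beta^{-d}.$$

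We assume from now on that $d\ge1$ and
$$\mathcal C=\bigcup_l\mathcal V_l,\qquad q_l=R^{(j-1)}(\mathcal V_l),\qquad\sum_lk^{q_l}\le k^q. \tag{8}$$

If $r=0$, then $1\le\sum_lS_{j-1}(q_l,d)\le\psi_{j-1}(d)k^q\beta^d$, and (7) follows from Lemma 2.3.

Let $r\ge1$. By induction, the theorem holds for the pair $(r-1,j-1)$, whose exponent is $\alpha-1$. For a class $\mathcal V$, let $\mu(\mathcal V)$ be the minimum of $\sum_lk^{R^{(r-1)}(\mathcal W_l)}$ over all representations $\mathcal V=\bigcup_l\mathcal W_l$, with $\mu(\emptyset)=0$. Put
$$g(\mathcal V,m)=\min\{1,\;k^{-m}\mu(\mathcal V)\}.$$
For a node $v$ of height $m\ge d/2$ with label $x$, define
$$G(\mathcal V,v)=g(\mathcal V,m)+\tfrac12G(\mathcal V_{x=0},v0)+\tfrac12G(\mathcal V_{x=1},v1).$$
For nodes of height less than $d/2$, put $G(\mathcal V,v)=0$. The function $\mu$ is subadditive under unions of classes. Hence so are $g$ and $G$.

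At a node $v$ of height $m\ge d/2$, we have $R^{(r)}(\mathcal C_v)>m-1$. Condition (K) must therefore fail for $r$ and $m-1$, which means that $\mu(\mathcal C_v)>k^{m-1}$. There are at least $(d+1)/2$ such heights, so
$$G(\mathcal C,\mathrm{root})\ge\frac{d+1}{2k}. \tag{9}$$

We bound $G$ from above in terms of
$$z(s,m)=\frac{k^s\beta^m}{(d+1)^{\alpha-1}}.$$

**Claim 2.5** *There is a constant $c_1$ such that $g(\mathcal V,m)\le c_1\min\{1,z(s,m)^2\}$ whenever $m\ge d/2$ and $R^{(j-1)}(\mathcal V)\le s$.*

**Proof of the Claim** We may assume that $\mathcal V\ne\emptyset$. Let $D=\min\{m,R^{(r-1)}(\mathcal V)\}$ and $\Delta=m-D$. Using $\mathcal V$ as its own cover, we get $g(\mathcal V,m)\le k^{-\Delta}$.

The theorem for $(r-1,j-1)$ gives $k^s\ge c'(D+1)^{\alpha-1}\beta^{-D}$. Moreover, $d+1\le2(m+1)\le2(D+1)(\Delta+1)$. Thus
$$z(s,m)\ge c'\beta^\Delta(2\Delta+2)^{-(\alpha-1)}\ge c''k^{-\Delta/2}$$
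for a constant $c''>0$, because $\beta>k^{-1/2}$. It follows that $g(\mathcal V,m)\le(z(s,m)/c'')^2$. Since also $g\le1$, the claim holds. •

**Claim 2.6** *There is a constant $c_2$ with the following property. Let $0\le i\le j-1$, let $s$ be an integer with $R^{(i)}(\mathcal V)\le s$, let $v$ have height $m$, and let $z=z(s,m)$. Then*
$$G(\mathcal V,v)\le c_2\bigl(\ln(1+z)+iz\bigr)\le c_2(i+1)z .$$

**Proof of the Claim** Let $\delta=(k-1)/(k+1)$ and $c_2=8c_1/\delta^2$. Then $z(s,m-1)=(1+\delta)z$ and $z(s-1,m-1)=(1-\delta)z$. We need the inequality
$$\begin{aligned}
\ln(1+z)&-\tfrac12\ln\bigl(1+(1+\delta)z\bigr)-\tfrac12\ln\bigl(1+(1-\delta)z\bigr)\\
&=-\tfrac12\ln\left(1-\frac{\delta^2z^2}{(1+z)^2}\right)\ge\frac{\delta^2}{8}\min\{1,z^2\}.
\end{aligned} \tag{10}$$

We use induction on $i$ and, for fixed $i$, on $m$. If $\mathcal V=\emptyset$ or $m<d/2$, then $G(\mathcal V,v)=0$. Otherwise $s\ge0$, and Lemma 2.1 applies to $R^{(i)}(\mathcal V)\le s$.

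**Case 1** Condition (E) holds.

The label of $v$ splits $\mathcal V$ into two classes, one with $R^{(i)}\le s$ and one with $R^{(i)}\le s-1$. Claim 2.5 applies because $R^{(j-1)}\le R^{(i)}$. Together with the induction hypothesis, it gives
$$G(\mathcal V,v)\le c_1\min\{1,z^2\}+\frac{c_2}2\ln\bigl(1+(1+\delta)z\bigr)+\frac{c_2}2\ln\bigl(1+(1-\delta)z\bigr)+c_2iz .$$
The assertion follows from (10).

**Case 2** Condition (K) holds, with subclasses $\mathcal W_l$ and $s_l=R^{(i-1)}(\mathcal W_l)$.

Subadditivity and the claim for $i-1$ give $G(\mathcal V,v)\le c_2i\sum_lz(s_l,m)\le c_2iz$. •

We apply Claim 2.6 with $i=j-1$ to the classes in (8). With (9) and subadditivity, we obtain
$$\frac{d+1}{2k}\le\sum_lG(\mathcal V_l,\mathrm{root})\le c_2\,j\,\frac{k^q\beta^d}{(d+1)^{\alpha-1}} .$$
This is (7) with $c_0=1/(2kjc_2)$. •

# 3 Tightness of the General Lower Bound

Subsection 3.1 describes how to attach classes to the nodes of a tree so that a well-chosen initial hypothesis leads the learner quickly to the relevant node. Subsection 3.2 shows how to protect a class against $k$-ary queries that are asked too early. In Subsection 3.3, we settle the case $r=0$. In Subsection 3.4, we combine both tools to pass from $r-1$ to $r$.

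## 3.1 Experts and Grafting

Let $T_n$ be the tree of all binary strings of length at most $n$. We use its inner nodes as instances. An *expert* is a set of inner nodes. The path to a node $v$ gives the value $b$ to the inner node $u$ if $ub$ is a prefix of $v$. Let $\mathrm{err}(E,v)$ be the number of these values with which the expert $E$ disagrees. Let $E^v$ be the set obtained from $E$ by correcting these disagreements.

A family of experts, with repetitions allowed, is *balanced* if the following holds for every inner node $u$ and every $t$: among the experts with $\mathrm{err}(E,u)=t$, the number that contain $u$ and the number that do not differ by at most one. Balanced families of any cardinality can be built from the root downwards, since $\mathrm{err}(E,u)$ depends only on the proper prefixes of $u$.

**Lemma 3.1** *There are constants $\kappa\ge1$ and $n_0$, depending only on $k$, with the following property. Let $v$ be a node of depth $n\ge n_0$, let $t$ be an integer with $|t-pn|\le3\sqrt n$, and suppose that*
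$$Z:=\frac{Mk^t\beta^n}{\kappa\sqrt n}\ge1 .$$
*Then every balanced family of $M$ experts contains at least $Z$ experts with $\mathrm{err}(E,v)=t$.*

The proof is deferred to Appendix A.

The *grafting construction* starts from the following data:

- a family $\mathcal F$ of experts on $T_n$, where each member has its own *address*, a word over $\{0,\dots,k-1\}$;
- for each node $v$, a possibly empty class $\mathcal D_v$ over a domain $Y_v$, together with a representation $\mathcal D_v=\bigcup_{E\in\mathcal F}\mathcal D_{v,E}$.

We say that $\mathcal D_{v,E}$ is *assigned* to $E$. The new domain is the disjoint union of the inner nodes, the sets $Y_v$, one *marker* $*_v$ for each node, and the pairs $(i,a)$, where $i$ is an address position and $1\le a\le k-1$.

Let $A_E$ be the set of pairs $(i,a)$ such that the $i$-th digit of the address of $E$ is $a$. Define
$$\mathcal C_E=\bigl\{A_E\cup E^v\cup\{*_v\}\cup D\;\big|\;v\in T_n,\ D\in\mathcal D_{v,E}\bigr\},\qquad\mathcal C=\bigcup_{E\in\mathcal F}\mathcal C_E .$$
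One $k$-ary membership query reveals one digit of the address stored in the target.

Let $\mathcal C(v)$ consist of the concepts whose marker belongs to $v$ or to a descendant of $v$. By construction,
$$\mathcal C(v)\sqcap Y_v\supseteq\mathcal D_v,\qquad\text{and}\qquad \mathcal C(v)_{v=b}\supseteq\mathcal C(vb)\ \text{ for inner nodes } v. \tag{11}$$

**Lemma 3.2** *For all $j\ge0$ and $E\in\mathcal F$,*
$$\hat R^{(j)}(\mathcal C_E)\le\max_v\left(\mathrm{err}(E,v)+1+\hat R^{(j)}(\mathcal D_{v,E})\right).$$

**Proof** The learner starts with the hypothesis $A_E\cup E$ and corrects it whenever the counterexample is a node of the tree. If the target has marker $*_v$, this happens at most $\mathrm{err}(E,v)$ times. None of these hypotheses contains $*_v$. Within $\mathrm{err}(E,v)+1$ EQs, the learner therefore receives a counterexample from $Y_v\cup\{*_v\}$, which reveals $v$. It then runs the learner for $\mathcal D_{v,E}$ and adds $A_E\cup E^v\cup\{*_v\}$ to every hypothesis. •

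## 3.2 Protection Against Early Queries

In the following construction, each concept takes part in many overlapping copies of a given class. The first counterexample tells the learner which copy to work on. Any $k$-ary queries asked before that moment can be answered so that some copy stays intact.

**Lemma 3.3** *Let $\mathcal D$ be a nonempty class over $Y$, and let $N\ge1$. There is a class $\mathcal D^*$, of size polynomial in $N$ and the size of $\mathcal D$, with the following properties.*

1. *$\hat R^{(j)}(\mathcal D^*)\le\hat R^{(j)}(\mathcal D)+2$ for all $j\ge0$.*
2. *Whenever $\mathcal D^*$ is a union of at most $N$ subclasses, one of them has a trace that is a copy of $\mathcal D$.*

**Proof** Let $\pi$ be the smallest prime exceeding $N|\mathcal D|\ln(2|\mathcal D|)$. The projective plane of order $\pi$ has $P=\pi^2+\pi+1$ points and equally many lines. Every point lies on $\pi+1$ lines, and two distinct lines share exactly one point. Give each incident pair $(w,L)$ of a point and a line a colour $D_{w,L}\in\mathcal D$, independently and uniformly at random.

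Fix a set $W$ of at least $P/N$ points, and fix one forbidden colour for each line. The probability that all incident pairs $(w,L)$ with $w\in W$ avoid the forbidden colour of $L$ is at most
$$\exp\left(-\frac{(\pi+1)P}{N|\mathcal D|}\right)<(2|\mathcal D|)^{-P}.$$
There are at most $(2|\mathcal D|)^P$ choices of $W$ and the forbidden colours. We can therefore fix a colouring such that, for every set $W$ of at least $P/N$ points, some line $L$ satisfies
$$\{D_{w,L}\mid w\in W\cap L\}=\mathcal D. \tag{12}$$

The instances of $\mathcal D^*$ are the pairs $(L,y)$ with $y\in Y\cup\{*\}$. Each point $w$ gives one concept,
$$C_w=\bigcup_{L\ni w}\{L\}\times\bigl(D_{w,L}\cup\{*\}\bigr).$$
The bound on the size follows from Bertrand's postulate. For Property 2, apply (12) to the largest subclass and take the trace on $\{L\}\times Y$.

For Property 1, let the target be $C_w$. An EQ with hypothesis $\emptyset$ reveals a line $L$ through $w$. The learner now simulates a learner for $\mathcal D$ with target $D_{w,L}$. It replaces each instance $y$ by $(L,y)$ and each hypothesis $H$ by $\{L\}\times(H\cup\{*\})$. A counterexample $(L,y)$ is passed on as $y$. A counterexample on another line determines $w$ and ends the learning process. If the simulation finishes first, one more EQ with $H=D_{w,L}$ forces a counterexample on another line. •

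**Example 3.4** For each $0\le t\le d$, the powerset of a $d$-element set can be covered by $\lceil d2^d/\sum_{i\le t}\binom di\rceil$ Hamming balls of radius $t$ (see [11] and the proof of Theorem 2.12 in [9]). Take $t=\lfloor pd\rfloor$, and store in each set, as an address, the number of one ball that contains it. Call the resulting class $\mathcal P_d$. It has VC-dimension at least $d$. Reading the address and then asking $t$ EQs shows, by Stirling's formula, that $\hat R^{(1)}(\mathcal P_d)\le\gamma d+O(\log d)$.

Now form $\mathcal P_d^*$ with $N=k^d$. It can still be learned with $\gamma d+O(\log d)$ queries. By Property 2, however, a learner that starts with at most $d$ queries of the $k$-ary type may be left with a version space of VC-dimension at least $d$. Every learner that asks all $k$-ary queries before its first EQ therefore needs at least $d$ queries. A single EQ ahead of the $k$-ary phase thus reduces the complexity by the full factor $\gamma$.

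## 3.3 The Case $r=0$

A class is *$(M,q,i)$-divided* if it is a union of parts $\mathcal G_0,\dots,\mathcal G_{M-1}$, some possibly empty, such that

- $\hat R^{(i)}(\mathcal G_l)\le q$ for all $l$, and
- the concepts of $\mathcal G_l$ store as their address the base-$k$ expansion of $l$, with $\lceil\log_kM\rceil$ digits.

The last $s$ digits distinguish any $k^s$ consecutive numbers. Hence every union $\mathcal U$ of at most $k^s$ consecutive parts satisfies
$$\hat R^{(i+1)}(\mathcal U)\le s+q. \tag{13}$$

**Lemma 3.5** *Fix $i\ge0$. For all sufficiently large $d$, there is an $(M,q,i)$-divided class $\mathcal C$ of size $2^{O(d)}$ with*
$$R_{EQ}(\mathcal C)\ge d,\qquad q=pd+O(1),\qquad Mk^q=\Theta\bigl(\beta^{-d}d^{2^{-i-1}}\bigr).$$

**Proof** We use induction on $i$. In both steps, we graft classes onto the leaves of a tree $T_n$ only. We use a balanced family of $M$ experts, addressed by the numbers $0,\dots,M-1$. The parts are the classes $\mathcal C_E$.

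If every grafted class requires $m$ EQs, then $R_{EQ}(\mathcal C)\ge n+m$. This follows by induction from the leaves to the root, using (11) and Lemma 2.1 with $j=0$.

For $i=0$, let $n=d$, $t=\lfloor pd\rfloor$ and $M=\lceil\kappa\sqrt d\,k^{-t}\beta^{-d}\rceil$. By Lemma 3.1, each leaf $v$ has an expert with $t$ errors. Assign $\mathcal D_v=\{\emptyset\}$ to one such expert. By Lemma 3.2, we may take $q=t+1$.

For $i\ge1$, let $m=\lceil\sqrt d\rceil$ and $n=d-m$. Let $\mathcal C'$ be the $(M',q',i-1)$-divided class that the lemma provides for $m$. Then $\log_kM'=(\gamma-p)m+O(\log m)$. Put $w=\lfloor\frac12\log_kM'\rfloor$. For large $d$,
$$w=\Theta(\sqrt n),\qquad w\le\sqrt n,\qquad (w+1)k^w\le k^{2w}\le M'.$$
Choose
$$t=\lfloor pn\rfloor,\qquad M=\left\lceil\frac{M'}{w+1}\,\kappa\sqrt n\,k^{-t}\beta^{-n}\right\rceil .$$
For every leaf and every $0\le s\le w$, Lemma 3.1 provides at least $M'/((w+1)k^s)\ge1$ experts with exactly $t-s$ errors.

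Graft a copy of $\mathcal C'$ onto each leaf. Allow an expert with $t-s$ errors at this leaf to receive up to $k^s$ consecutive parts of the copy. For each of the $w+1$ values of $s$, the experts can together receive at least $M'/(w+1)$ parts. So each of the $M'$ parts can be assigned to one expert.

By Lemma 3.2 and (13), every $\mathcal C_E$ can be learned by an $i$-bounded learner with at most
$$(t-s)+1+(s+q')=t+1+q'=:q$$
queries. We have $q=pn+pm+O(1)=pd+O(1)$. Since $w=\Theta(\sqrt n)$,
$$Mk^q=\Theta\bigl(M'k^{q'}\beta^{-n}\bigr)=\Theta\bigl(\beta^{-d}m^{2^{-i}}\bigr)=\Theta\bigl(\beta^{-d}d^{2^{-i-1}}\bigr).$$
In both steps, the size is $2^{O(d)}$. •

Apply (13) to the whole class, with $i=j-1$. For the finitely many remaining values of $d$, use the powerset. This gives

**Corollary 3.6** *Fix $j\ge1$. For every $d\ge0$, there is a class $\mathcal C$ of size $2^{O(d+1)}$ with $R^{(0)}(\mathcal C)\ge d$ and*
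$$\hat R^{(j)}(\mathcal C)\le\gamma d+2^{-j}\log_k(d+1)+O(1).$$

## 3.4 Adding a Phase

The weaker learner may begin its first $k$-ary phase at any time. We therefore graft a protected class onto every node of the tree. This requires experts that serve all depths simultaneously. Put
$$\lambda_d(n)=\min\left\{\log_k(d+1),\ \tfrac32\log_k(n+1)\right\}.$$

**Lemma 3.7** *For every $d\ge0$, there is a family of experts on $T_d$ whose addresses form a prefix code, such that every node $v$ of depth $n$ has an expert $E$ with*
$$\ell(E)+\mathrm{err}(E,v)\le\gamma n+\lambda_d(n)+O(1).$$
*Here $\ell(E)$ is the length of the address, and the constant depends only on $k$.*

**Proof** For $1\le i\le\lceil\sqrt{d+1}\rceil$, take a balanced family $\mathcal F_i$ of $k^{i^2}$ experts. The numbers $\frac14\max\{(d+1)^{-1/2},i^{-2}\}$ sum to at most $1$. Hence there is a $k$-ary prefix code in which the word for $i$ has length at most
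$$3+\min\left\{\tfrac12\log_k(d+1),\ 2\log_ki\right\}.$$
The address of an expert in $\mathcal F_i$ is this word, followed by $i^2$ digits that identify the expert within $\mathcal F_i$.

If $n$ is below a constant depending on $k$, any expert in $\mathcal F_1$ will do. Otherwise, put
$$i=\left\lceil\sqrt{(\gamma-p)n}\,\right\rceil,\qquad t=\left\lceil\gamma n-i^2+\log_k(\kappa\sqrt n)\right\rceil .$$
We have $0\le i^2-(\gamma-p)n\le2\sqrt n+1$. For large $n$, it follows that $i^2\le n$ and $|t-pn|\le3\sqrt n$. Also $k^{i^2}k^t\beta^n\ge\kappa\sqrt n$. By Lemma 3.1, some $E\in\mathcal F_i$ has $t$ errors at $v$. This expert satisfies
$$\ell(E)+t\le\gamma n+\tfrac12\log_kn+\min\left\{\tfrac12\log_k(d+1),\ \log_kn\right\}+O(1),$$
which is at most $\gamma n+\lambda_d(n)+O(1)$. •

**Lemma 3.8** *Let $r\ge1$, and let $\mathcal B_0,\dots,\mathcal B_d$ be classes with $R^{(r-1)}(\mathcal B_m)\ge m$. Then there is a class $\mathcal C$ with $R^{(r)}(\mathcal C)\ge d$ such that, for all $j\ge1$,*
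$$\hat R^{(j)}(\mathcal C)\le\max_{0\le n\le d}\left(\gamma n+\lambda_d(n)+\hat R^{(j-1)}(\mathcal B_{d-n})\right)+O(1).$$
*The constant depends only on $k$. The size of $\mathcal C$ is polynomial in $k^{d+1}$ and the largest size of a class $\mathcal B_m$.*

**Proof** Form the classes $\mathcal B_m^*$ of Lemma 3.3 with $N=k^d$. Onto every node $v$ of $T_d$ of depth $n$, graft a copy $\mathcal D_v$ of $\mathcal B^*_{d-n}$. Assign the whole copy to the expert that Lemma 3.7 provides for $v$.

In its first phase, the learner reads digits until it has a complete address. This identifies an expert $E$ after $\ell(E)$ queries. It then learns $\mathcal C_E$ with at most $j-1$ further phases. The upper bound follows from Lemmas 3.2, 3.3 and 3.7.

For the lower bound, we show by induction on $m$ that $R^{(r)}(\mathcal C(v))\ge m$ for every node $v$ of height $m$. For $m=0$, this holds because $\mathcal C(v)\ne\emptyset$. Let $m\ge1$, suppose that $R^{(r)}(\mathcal C(v))\le m-1$, and apply Lemma 2.1.

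**Case 1** Condition (E) holds.

Take $x=v$. By (11), one of the classes $\mathcal C(v0)$ and $\mathcal C(v1)$ has $R^{(r)}\le m-2$. This contradicts the induction hypothesis.

**Case 2** Condition (K) holds.

Then $\mathcal C(v)$ is a union of at most $k^{m-1}\le N$ classes, each with $R^{(r-1)}\le m-1$. Take their traces on $Y_v$ and intersect these with $\mathcal D_v$. By (11), we obtain at most $N$ classes with union $\mathcal D_v$, each still with $R^{(r-1)}\le m-1$. By Lemma 3.3, one of them has a copy of $\mathcal B_m$ as a trace. This contradicts $R^{(r-1)}(\mathcal B_m)\ge m$. •

**Theorem 3.9** *Fix $0\le r<j$. For every $d\ge0$, there is a class $\mathcal C$ of size $2^{O(d+1)}$ with $R^{(r)}(\mathcal C)\ge d$ and*
$$\hat R^{(j)}(\mathcal C)\le\gamma d+\left(r+2^{r-j}\right)\log_k(d+1)+O(1).$$

**Proof** For $r=0$, this is Corollary 3.6. For $r\ge1$, apply Lemma 3.8 to the classes obtained inductively for the pair $(r-1,j-1)$, and use $\lambda_d(n)\le\log_k(d+1)$. •

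Theorems 2.4 and 3.9 together prove Theorem 1.1.

# 4 Implications

We first return to classes whose query complexity matches the lower bound in terms of the VC-dimension.

**Corollary 4.1** *Fix $r\ge0$. For every $d\ge2$, there is a class $\mathcal C$ such that*

1. *$d(\mathcal C)$ and $R^{(0)}(\mathcal C),\dots,R^{(r)}(\mathcal C)$ all lie between $d$ and $d+O(\log d)$;*
2. *$R_k(\mathcal C)$ and $\hat R^{(r+1)}(\mathcal C)$ both lie between $\gamma d$ and $\gamma d+O(\log d)$.*

**Proof** Place the class of Theorem 3.9 for $j=r+1$ and the class $\mathcal P_d$ of Example 3.4 on disjoint domains. Give each of the two classes one new instance that belongs to all its concepts, and let $\mathcal C$ be their union. Then $R^{(r)}(\mathcal C)\ge d$ and $d(\mathcal C)\ge d$.

An EQ with hypothesis $\emptyset$ reveals which of the two classes contains the target. Hence $\hat R^{(r+1)}(\mathcal C)\le\gamma d+O(\log d)$. The remaining inequalities follow from (3), which gives
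$$d(\mathcal C)\le R^{(0)}(\mathcal C)\le R_k(\mathcal C)/\gamma\le\hat R^{(r+1)}(\mathcal C)/\gamma .$$
•

For $k=2$, a learner with $r$ phases of arbitrary yes/no questions thus needs about $2.41$ times as many queries on this class as a learner with $r+1$ phases of membership queries. By (3), the ratio cannot exceed $1/\log_2(4/3)$ on any class.

Finally, we let the number of phases grow with $d$.

**Corollary 4.2** *There is a constant $c$, depending only on $k$, such that the following holds for all $r,d\ge0$.*

1. *Every class with $R^{(r)}(\mathcal C)\ge d$ satisfies $R_k(\mathcal C)\ge\min\{d,\ \gamma d+2(1-\gamma)r\}$.*
2. *Some class with $R^{(r)}(\mathcal C)\ge d$ satisfies*
$$\hat R^{(r+1)}(\mathcal C)\le\gamma d+(r+1)\left(c+\tfrac32\log_k\left(1+\frac d{r+1}\right)\right).$$

*In particular, for $r=r(d)$, classes with $R^{(r)}\ge d$ and $R^{(r+1)}\le(\gamma+o(1))d$ exist if and only if $r=o(d)$.*

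**Proof** For the first statement, let $q=R_k(\mathcal C)$. The first $2r$ queries of any learner contain at most $r$ $k$-ary phases. If $q\le2r$, an optimal learner is therefore $r$-bounded, and $q\ge d$. Otherwise, follow an optimal learner for $2r$ queries. The remaining version space has $R_k\le q-2r$, so by (3) it can be learned with at most $(q-2r)/\gamma$ EQs. Thus $d\le2r+(q-2r)/\gamma$, as required.

For the second statement, let $f(x)=c+\frac32\log_k(1+x)$. Choose $c$ at least as large as the constants in Lemma 3.8 and in Corollary 3.6 for $j=1$. That corollary settles the case $r=0$. For $r\ge1$, induction provides classes $\mathcal B_m$ with
$$R^{(r-1)}(\mathcal B_m)\ge m,\qquad \hat R^{(r)}(\mathcal B_m)\le\gamma m+rf(m/r).$$
Lemma 3.8 and the concavity of $f$ yield a class with $R^{(r)}(\mathcal C)\ge d$ and
$$\hat R^{(r+1)}(\mathcal C)\le\gamma d+\max_{0\le n\le d}\left(f(n)+rf\left(\frac{d-n}r\right)\right)\le\gamma d+(r+1)f\left(\frac d{r+1}\right).$$
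The last term is $o(d)$ when $r=o(d)$. Conversely, the first statement rules out $R^{(r+1)}\le(\gamma+o(1))d$ unless $r=o(d)$. •

# A Proof of Lemma 3.1

Fix a balanced family of $M$ experts. Let $N(v,t)$ be the number of its members with $\mathrm{err}(E,v)=t$. Without rounding, this number would be
$$\nu(n,t)=M\binom nt2^{-n}$$
at every node of depth $n$. Cooper and Ellis [6] bound the rounding error of a closely related process in absolute terms. We need a bound relative to $\nu$.

If $u$ is the parent of $v$, then
$$N(v,t)\ge\left\lfloor\frac{N(u,t)}2\right\rfloor+\left\lfloor\frac{N(u,t-1)}2\right\rfloor\ge\frac{N(u,t)+N(u,t-1)}2-1. \tag{14}$$
By induction, every node $v$ of depth $n$ satisfies
$$N(v,t)\ge\nu(n,t)-n. \tag{15}$$

**Claim A.1** *For every $\varepsilon>0$, there is $K\ge1$, depending only on $\varepsilon$, such that*
$$N(v,t)\ge\nu(n,t)-K\sqrt{\nu(n,t)}$$
*for all integers $t$ and all nodes $v$ whose depth $n$ satisfies $M\ge2^{\varepsilon n}$.*

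**Proof of the Claim** Let $h$ be the binary entropy function. Choose $0<\eta<1/2$ with $h(1/2-\eta)\ge1-\varepsilon/2$, and put
$$\rho=\tfrac12\left(\sqrt{1+2\eta}+\sqrt{1-2\eta}\right)<1 .$$
Choose $K$ such that $(1-\rho)K^2\ge1$ and $K\ge n\sqrt{n+1}\,2^{-\varepsilon n/4}$ for all $n$.

We use induction on $n$. The condition $M\ge2^{\varepsilon n}$ is inherited by smaller depths, and at depth $0$ we have $N=\nu$. Let $n\ge1$ and write $\nu=\nu(n,t)$. If $\nu\le K^2$, the asserted bound is not positive. We may therefore assume that $\nu>K^2$, and in particular $0\le t\le n$.

**Case 1** $|t/n-1/2|\le\eta$.

The standard estimate $\binom nt\ge2^{nh(t/n)}/(n+1)$ gives $\nu\ge2^{\varepsilon n/2}/(n+1)$. Hence $K\sqrt\nu\ge n$, and (15) suffices.

**Case 2** $|t/n-1/2|>\eta$.

We have $\nu(n-1,t)=2(1-t/n)\nu$ and $\nu(n-1,t-1)=2(t/n)\nu$. These two numbers have mean $\nu$, and their square roots have mean at most $\rho\sqrt\nu$. By (14) and the induction hypothesis,
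$$N(v,t)\ge\nu-\rho K\sqrt\nu-1\ge\nu-K\sqrt\nu,$$
because $(1-\rho)K\sqrt\nu\ge(1-\rho)K^2\ge1$. •

We now prove the lemma. By the de Moivre–Laplace local limit theorem, there is $c>0$, depending only on $k$, such that
$$\binom ntp^t(1-p)^{n-t}\ge\frac c{\sqrt n}$$
for all sufficiently large $n$ and all integers $t$ with $|t-pn|\le3\sqrt n$. Let $K$ be the constant of Claim A.1 for $\varepsilon=(\gamma-p)/2$, and put $\kappa=\max\{1,4K^2/c\}$.

For large $n$, the assumption $Z\ge1$ implies
$$M\ge k^{\gamma n-t}\ge k^{(\gamma-p)n-3\sqrt n}\ge2^{\varepsilon n},$$
so the claim applies. The identity $2^{-n}=k^t\beta^np^t(1-p)^{n-t}$ gives
$$\nu(n,t)\ge\frac{cMk^t\beta^n}{\sqrt n}=c\kappa Z\ge4K^2Z .$$
In particular, $K\sqrt{\nu(n,t)}\le\nu(n,t)/2$. We conclude that $N(v,t)\ge\nu(n,t)/2\ge Z$. •
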